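# Sharp Dimension-Free Bounds for Certified Quasi-Newton Refinement in Distributed Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** The certified quasi-Newton method of Obzherin et al. computes each second-order step by a loop with no line search: solve a model, test the solution with one Jacobian–vector product, correct the model, and repeat. Under operator-norm similarity, the known bounds on the number of products grow with the dimension $d$. We determine the dimension-free worst case. Let $A$ be the Jacobian, $J$ the server's prior, and $\mu$ the regularization scale of the exact step. The worst-case count is $\Theta(\chi^2\log^3\chi)$, where $\chi=\|A^{\mathsf T}+J\|/\mu$. For skew Jacobians, $\chi$ equals the similarity ratio $\kappa=\|A-J\|/\mu$. For general Jacobians, a rank-one error with bounded $\kappa$ can force $d$ failed tests. We give a different correction that needs $O(\kappa\log^2\kappa)$ products for every monotone Jacobian and every convex feasible set, which is optimal up to logarithms. Ordinary secant corrections are exponentially slower: at a fixed regularization $\nu$, the Krylov space generated by the prior needs worst-case dimension $\Theta(e^{\pi\|A-J\|/(2\nu)})$ to contain a certified step.

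**Keywords:** variational inequality, distributed optimization, similarity, quasi-Newton method, Jacobian–vector product, triangular truncation, Krylov subspace

## 1 Introduction

Nash equilibria, saddle points and constrained minimizers can all be written as solutions of variational inequalities (VIs). Let $\mathcal Z\subset\mathbb R^d$ be compact and convex, with diameter $D$. Let $F$ be monotone on $\mathcal Z$, meaning that $\langle F(x)-F(y),x-y\rangle\ge0$, and let $\nabla F$ be $L_1$-Lipschitz with $L_1>0$. A solution is a point $z^\star\in\mathcal Z$ with $\langle F(z^\star),z-z^\star\rangle\ge0$ for all $z\in\mathcal Z$. Accuracy is measured by
$$\operatorname{Gap}(\widehat z)=\sup_{z\in\mathcal Z}\langle F(z),\widehat z-z\rangle .$$

With exact Jacobians, the Newton proximal extragradient method has rate $O(L_1D^3T^{-3/2})$ [2], and faster outer schemes are now known [3, 4]. Agafonov et al. [5] analyze the effect of an inexact Jacobian. When $F$ is an average over several nodes, an exact Jacobian costs $d$ vectors per node.

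Obzherin et al. [1] keep the rate $T^{-3/2}$ while sending only vectors. Their server starts from a prior for the Jacobian, computes a step, and tests it with one global Jacobian–vector product. After a failure it builds a monotone matrix that agrees with all products seen so far, called a completion, and tries again. The cost of the method depends on how often this test fails.

Existing analyses of such loops pay for the dimension in one of two ways. Termination arguments count directions: on a linear system, Broyden's method needs at most $2d$ steps [6] and its projected version at most $d+1$ [7]. Potential arguments charge each failure to the squared Frobenius error of the model, as in [1, Theorem 4], Jiang and Mokhtari [8], and Karmarkar et al. [9]. An operator-norm error $\beta$ allows this potential to be $d\beta^2$.

The dimension-free operator-norm guarantees of [8], and of VI methods under similarity [10, 11], come from extragradient steps. The refinement loop contains no such steps. Field-of-values bounds for Krylov methods [12] need a preconditioned matrix with positive definite symmetric part. Similarity ensures this only when the error of the prior is at most of the order of the regularization. We know of no dimension-free bound for the loop beyond that regime.

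This leaves three questions:

> *Does the refinement stop after a number of products independent of the dimension?*
>
> *Can this number be controlled by similarity alone?*
>
> *Is the monotone completion needed, or would an ordinary secant update do?*

**Main Contributions.**

- **The exact worst case (Section 4).** The loop of [1] needs $\Theta(\chi^2\log^3\chi)$ products in the worst case, including the power of the logarithm. The parameter $\chi$ measures the distance from the prior to the negative transpose of the Jacobian.
- **A completion governed by similarity (Section 5).** The completion of [1] can spend a full Jacobian's worth of products on a rank-one error of constant size. We give a completion that needs $O(\kappa\log^2\kappa)$ products and no transposed products. Every deterministic rule needs $\Omega(\kappa)$.
- **An exponential separation (Section 6).** At a fixed regularization we find the exact order of the Krylov dimension needed for a certified step. It is exponential in the similarity ratio, even on skew instances, where the loop of [1] is polynomial.

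**Organization.** Section 2 defines the loop, and Section 3 recalls what is known about it. Sections 4–6 answer the three questions. The appendices contain the proofs.

## 2 Problem Formulation and Communication Model

### 2.1 Communication model

The operator $F$ is a weighted average of $F_1,\dots,F_M$, and the server holds $F_1$. A value $F(v)$ or a product $\nabla F(v)s$ costs one round and one vector per node. Local computation is free and exact. We assume that $\mathcal Z$ has nonempty interior; otherwise one works in its affine hull.

For matrices, $\|\cdot\|$ is the operator norm. A matrix $X$ is *monotone* if $\operatorname{sym}X=(X+X^{\mathsf T})/2\succeq0$. We write $\operatorname{skew}X=X-\operatorname{sym}X$, and $\|x\|_S^2=\langle Sx,x\rangle$ for $S\succeq0$.

### 2.2 The local model

Fix an outer point $v\in\mathcal Z$ that is not a solution, and put
$$\mathcal X=\mathcal Z-v,\qquad g=F(v),\qquad A=\nabla F(v),\qquad S=\operatorname{sym}A\succeq0 .$$
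The server has a monotone prior $J$. Its error $H=A-J$ satisfies $\|H\|\le\beta$, where $\beta>0$.

For the prior of [1], one can take $\beta$ to be four times the similarity radius $\sup_z\|\nabla F(z)-\nabla F_1(z)\|$. Indeed, their quasi-Newton matrix has error at most twice that radius. The negative eigenvalues of its symmetric part are bounded in size by this error, so clipping them at most doubles it.

Let $\psi(s)=5L_1\|s\|s$. For monotone $X$, let $s(X)$ be the unique $s\in\mathcal X$ with
$$\langle g+Xs+\psi(s),\,y-s\rangle\ge0\qquad\text{for all }y\in\mathcal X. \tag{1}$$
This is the model of [1] at level zero, solved exactly. The exact Newton step is $s^\star=s(A)\ne0$. Define
$$\mu=L_1\|s^\star\|,\qquad \kappa=\frac{\beta}{\mu},\qquad \chi=\frac{\|A^{\mathsf T}+J\|}{\mu}. \tag{2}$$
Since $A^{\mathsf T}+J=2S-H$, we have $\chi\le\kappa+2\|S\|/\mu$.

### 2.3 The refinement loop

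At trial $r=0,1,\dots$, the server knows $A$ on $V_r=\operatorname{span}(s_0,\dots,s_{r-1})$, where $V_0=\{0\}$. It chooses a *completion* $J_r$, that is, a monotone matrix that agrees with $A$ on $V_r$. It computes $s_r=s(J_r)$ and accepts this step if
$$\|e_r\|\le\frac{L_1}{2}\|s_r\|^2,\qquad e_r:=(A-J_r)s_r. \tag{3}$$
The test costs one product, unless $s_r\in V_r$, in which case $e_r=0$. We write $q$ for the number of products used up to acceptance. Always $q\le d$.

For a linear projector $P$, with $Q=I-P$, and a monotone matrix $Y$, put
$$\mathcal M(P,Y)=AP-(AP)^{\mathsf T}Q+Q^{\mathsf T}YQ. \tag{4}$$
This matrix depends on $A$ only through its action on the range of $P$. Algorithm 1 of [1] uses $J_r=\mathcal M(P_r,J)$, where $P_r$ is the orthogonal projector onto $V_r$. We call this the *Euclidean completion*.

## 3 Certified steps: the known bounds

The outer method starts from $z_0\in\mathcal Z$ and $b_0=0$. At iteration $k$ it runs the loop at $v_k=\Pi_{\mathcal Z}(z_0+b_k)$. From the accepted step $s^{(k)}$ it forms
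$$x_k=v_k+s^{(k)},\qquad \lambda_k=\frac1{27L_1\|s^{(k)}\|},\qquad b_{k+1}=b_k-\lambda_kF(x_k).$$
Its output is $\widetilde z_T=\sum_{k<T}\lambda_kx_k/\sum_{k<T}\lambda_k$.

**Theorem 1** ([1, Theorems 3 and 4 and their proofs]). *If every accepted step satisfies (1) and (3), then*
$$\operatorname{Gap}(\widetilde z_T)\le\varepsilon_T:=\frac{D^2}{2\sum_{k<T}\lambda_k}\le\frac{32L_1D^3}{T^{3/2}}. \tag{5}$$
*For the Euclidean completion, if some test fails and $\tau$ is the length of the shortest failed step, then*
$$q\le\min\Big\{d,\ 1+\frac{4(\|H\|_{\rm F}^2+\mathcal C)}{L_1^2\tau^2}\Big\}, \tag{6}$$
*where $\mathcal C\in[0,2\|S\|_{\rm F}^2]$ depends on the run.*

The proof of (5) does not use the form of the completion, so the completion can be changed without affecting the outer rate. We use (5) only in Corollary 1, and (6) only for comparison.

## 4 The Euclidean completion: the exact worst case

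The first question concerns the loop exactly as it stands in [1]. We follow the distance from the trials to $s^\star$, starting from an inequality for a single trial.

**Lemma 1** (One trial). *The matrix $X=\mathcal M(P,Y)$ is monotone and agrees with $A$ on the range of $P$. Put $s=s(X)$, $w=Qs$, $\Delta=s-s^\star$ and $K=A^{\mathsf T}+Y$. Then*
$$(A-X)s=2Sw-Q^{\mathsf T}Kw, \tag{7}$$
$$\tfrac52\mu\|\Delta\|^2+\|\Delta-w\|_S^2+\langle Yw,w\rangle\le\langle Kw,Qs^\star\rangle . \tag{8}$$

The vectors $w$ from different trials are orthogonal. Summed over $n$ trials, the right side of (8) is therefore a bilinear form in a triangular part of $K$. Taking a triangular part increases the operator norm by at most $O(\log n)$, as shown by Kwapień and Pełczyński [13]. Here $n$ is the number of trials, and the dimension plays no role.

**Theorem 2** (Dimension-free termination). *For every instance of Section 2, the Euclidean completion uses*
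$$q=O\big(1+\chi^2\log^3(2+\chi)\big) \tag{9}$$
*products. The implied constant is absolute.*

The prior may be arbitrarily poor, and the loop knows neither $\chi$ nor $\mu$. If $A$ is skew, as in a bilinear game, then $\chi\le\kappa$ and similarity alone bounds the count.

Two logarithms in (9) come from the triangular truncation. The third counts how often the error must be halved. All three are necessary.

**Theorem 3** (Matching lower bound). *Let $x\ge3$ and $1\le d\le x^2\ln^3x$. There is a two-node instance in dimension $d$, with $A$ and $J$ skew and $\chi\le\kappa=20\pi x$, on which the Euclidean completion uses $q=d$ products in the first outer iteration.*

Hence, as $t\to\infty$, the largest $q$ over all instances with $\chi\le t$ is $\Theta(t^2\log^3t)$. The same holds over skew instances with $\kappa\le t$. The instance of Theorem 3 lives on a simplex. A variant in Appendix C.2 needs $\Omega(\kappa^2)$ products on a ball whose constraint is never active.

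## 5 Similarity alone

The second question asks whether $\chi$ can be replaced by $\kappa$. The answer depends on the completion.

### 5.1 An obstruction for the Euclidean completion

**Theorem 4** (A rank-one error can cost a full Jacobian). *For every $d\ge2$ there is a two-node instance with*
$$L_1=1,\qquad D=6,\qquad \operatorname{rank}H=1,\qquad \beta=\|H\|=1680,\qquad \kappa\le560,$$
*on which the Euclidean completion fails $d$ times in the first outer iteration.*

In this instance $\|H\|_{\rm F}/\tau$ is bounded, so the term $\mathcal C$ cannot be dropped from (6). The uncertified baseline of [1, Corollary 1] has rate $O(L_1D^3T^{-3/2}+\beta D^2/T)$. On this instance it reaches any fixed accuracy with a number of vectors independent of $d$, while the certified method sends $d$ vectors before its first step.

The cause is visible in (7). The completion makes the coupling between $V_r$ and $V_r^\perp$ skew. This discards the symmetric part of that coupling even when the prior has it right.

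### 5.2 A damped completion

We make the coupling skew in a metric that dominates $S$, and we add damping on the unexplored directions. Put
$$\Gamma=\operatorname{sym}J+\beta I,\qquad \gamma_r=4+\lceil\log_2r\rceil\quad(r\ge1). \tag{10}$$
Also let
$$\mathcal A_r=\{X:\ \operatorname{sym}X\succeq0,\ \|X-J\|\le\beta,\ X=A\text{ on }V_r\}.$$
This set is closed and convex, is known to the server, and contains $A$.

**Algorithm 1** (Refinement with alternating completions).

*Inputs:* $g$, $\mathcal X$, $J$, $L_1$, $\beta$. Set $J_{-2}=J$. For $r=0,1,2,\dots$:

1. **Server.** If $r$ is even, let $J_r$ be the Frobenius projection of $J_{r-2}$ onto $\mathcal A_r$.
2. **Server.** If $r$ is odd, let $P_r$ be the projector onto $V_r$ that is orthogonal for $\langle x,y\rangle_\Gamma=\langle\Gamma x,y\rangle$. Set $J_r=\mathcal M(P_r,\ \operatorname{skew}J+\gamma_r\Gamma)$.
3. **Server.** Compute $s_r=s(J_r)$.
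4. **Communication.** Obtain $As_r$, unless $s_r\in V_r$.
5. If (3) holds, return $s_r$.

The odd trials bring $V_r$ close to $s^\star$. Once it is close enough, an even trial passes. As in [1], every product is the test of a candidate step.

**Theorem 5** (Product count under similarity). *There is an absolute constant $c_0$ such that, for every instance of Section 2, Algorithm 1 uses*
$$q\le\min\Big\{d,\ \ c_0\big(1+\kappa\log^2(2+\kappa)\big),\ \ 1+\frac{32\|H\|_{\rm F}^2}{\mu^2}\Big\}. \tag{11}$$

The middle bound involves neither $d$ nor $\|A\|$. The last bound has the form of (6), without the run-dependent quantities $\mathcal C$ and $\tau$. The classical resisting-oracle argument [14] shows that the middle bound is optimal up to logarithms.

**Proposition 1.** *For every deterministic rule for choosing completions and every integer $n\ge1$, there is an instance with $\kappa=10n$ on which $q>n$.*

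### 5.3 End-to-end communication

**Corollary 1.** *Run the outer method with Algorithm 1, using priors with error at most $\beta$. After $T\ge1$ accepted steps, $\operatorname{Gap}(\widetilde z_T)\le\varepsilon_T\le32L_1D^3T^{-3/2}$, and each node has sent*
$$O\left(\Big(\frac{L_1D^3}{\varepsilon_T}\Big)^{2/3}+\frac{\beta D^2}{\varepsilon_T}\log^2\Big(2+\frac{\beta D^2}{\varepsilon_T}\Big)\right) \tag{12}$$
*vectors, and never more than $(d+2)T$.*

At the accuracy it has certified, the method thus meets both the full-Jacobian volume bound and, up to logarithms, the bound of the uncertified baseline. The order $\beta D^2/\varepsilon$ is already attained by extragradient-type methods under similarity [10, 11]. Corollary 1 shows that certification can be had within logarithms of that cost, which by Theorem 4 is false for the Euclidean completion.

## 6 Secant corrections without the completion

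The third question asks what the completion achieves compared with a standard update. We make the comparison on a linear system, where the standard methods are defined. In this section $\mathcal X=\mathbb R^d$ and $\psi(s)=\nu s$, with a fixed $\nu>0$ in place of $5L_1\|s\|$. The test (3) becomes
$$\|g+(A+\nu I)s\|\le\frac{\nu}{10}\|s\|. \tag{13}$$
Theorem 2 and the middle bound of Theorem 5 remain valid with $\mu=\nu/5$; see Appendix A.1.

Put $Z_0=J+\nu I$ and
$$\mathcal K_n=\operatorname{span}\{(Z_0^{-1}H)^iZ_0^{-1}g:\ 0\le i<n\}. \tag{14}$$
Consider any correction $J_r=J+B_r$ with $\operatorname{range}B_r\subseteq HV_r$, such as the multisecant correction $B_r=HP_r$. The equation $Z_0s_r=-g-B_rs_r$ gives $s_r\in\mathcal K_{r+1}$ by induction. The same spaces contain the iterates of Broyden's method with initial matrix $Z_0$, and of GMRES and Anderson acceleration with preconditioner $Z_0$, all started at zero.

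**Theorem 6** (Krylov dimension of a certified step). *For $\theta\ge1$, let $n(\theta)$ be the least $n$ such that $\mathcal K_n$ contains a vector satisfying (13) for every $d$, every $g\neq0$, and all monotone $A,J$ with $\|A-J\|\le\theta\nu$. Then*
$$\tfrac49\,e^{\pi\theta/2}\le n(\theta)\le c_1e^{\pi\theta/2},$$
*where $c_1$ is an absolute constant. The lower bound holds with $A$ and $J$ skew.*

For skew $A$ and $J$, the Euclidean completion equals $J+HP_r+P_rHQ_r$. It differs from the multisecant matrix $J+HP_r$ in one block. That block lowers the worst-case count from $\Omega(e^{\pi\theta/2})$ to $O(\theta^2\log^3(2\theta))$.

The proof uses the classical view of polynomial iterations through analytic continuation and potential theory [15, 16]. Chen et al. [17] study solvers with forward products under a gap in the arguments of the eigenvalues, and a narrow gap of this kind also underlies our lower bound. Theorem 6 gives the exact order for the similarity class, with no assumption on normality or on $\|A\|$.

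**Table 1.** Worst-case products per accepted step, over all dimensions, for large $\kappa$ and $\theta$.

| Correction | Skew Jacobians | All monotone Jacobians |
|---|---|---|
| Best vector of $\mathcal K_n$, fixed $\nu$ | $\Theta(e^{\pi\theta/2})$ | $\Theta(e^{\pi\theta/2})$ |
| Euclidean completion [1] | $\Theta(\kappa^2\log^3\kappa)$ | unbounded at fixed $\kappa$ |
| Algorithm 1 | $O(\kappa\log^2\kappa)$ | $O(\kappa\log^2\kappa)$ |

## 7 Limitations

*(i)* Products and local solves are exact, and the model level is zero. The inexact solves and trial-dependent levels allowed in [1] are not covered. *(ii)* Algorithm 1 needs $\beta$ and solves a semidefinite projection at even trials. We count its communication only. *(iii)* A factor $\log^2\kappa$ separates Theorem 5 from Proposition 1. *(iv)* Theorem 6 concerns the preconditioner $J+\nu I$, and does not cover extra damping or varying shifts. *(v)* The lower bounds are worst-case constructions, and we report no experiments.

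## 8 Conclusion

The certified refinement loop has a dimension-free guarantee although it has no line search and no extragradient step. Its worst case is $\Theta(\chi^2\log^3\chi)$, where $\chi$ compares the prior with $-A^{\mathsf T}$. With a completion damped in the metric of the prior, similarity alone controls the count, and the dependence is nearly linear. With ordinary secant corrections at a fixed regularization, the count is exponential. The exact logarithmic factor for the best completion remains open.

## Appendix A. Basic estimates

### A.1 Distance to the exact step

Expanding both sides gives
$$\langle\psi(s)-\psi(y),s-y\rangle=\tfrac52L_1(\|s\|+\|y\|)\big(\|s-y\|^2+(\|s\|-\|y\|)^2\big). \tag{15}$$
Let $X$ be monotone, and put $s=s(X)$, $\Delta=s-s^\star$ and $e=(A-X)s$. Add (1) for $s$, tested at $s^\star$, to (1) for $s^\star$, tested at $s$. Since $As^\star-Xs=e-A\Delta=(A-X)s^\star-X\Delta$, we obtain
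$$\langle e,\Delta\rangle-\|\Delta\|_S^2=\langle(A-X)s^\star,\Delta\rangle-\langle X\Delta,\Delta\rangle\ge\tfrac52(\mu+L_1\|s\|)\|\Delta\|^2. \tag{16}$$
We record three facts.

- **(F1)** An accepted step has $\|\Delta\|\le\|s\|/5$, by (3) and (16). Hence $\|s\|\le\frac54\|s^\star\|$ and $\|\Delta\|\le\frac14\|s^\star\|$.
- **(F2)** If $\|\Delta\|\le\frac12\|s^\star\|$ and $\|e\|\le\frac18\mu\|s^\star\|$, then the step passes, because $\|s\|\ge\frac12\|s^\star\|$.
- **(F3)** A failed step has $\|e\|>\frac14\mu\|s\|$. If $\|s\|\ge\frac12\|s^\star\|$, this follows from the failure of (3). Otherwise $\|\Delta\|>\|s\|$, and (16) gives $\|e\|\ge\frac52\mu\|\Delta\|$.

Lemma 1, Theorem 2 and the middle bound of (11) use the regularizer and the test only through (F2) and through (16) with right side $\frac52\mu\|\Delta\|^2$. Both statements hold in the setting of Section 6 with $\mu=\nu/5$.

### A.2 Proof of Lemma 1

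Since $QP=0$, we have $XP=AP$. For any $y$, the cross terms in $\langle Xy,y\rangle$ cancel, leaving
$$\langle Xy,y\rangle=\langle APy,Py\rangle+\langle YQy,Qy\rangle\ge0 .$$
Using $P^{\mathsf T}=I-Q^{\mathsf T}$, we get
$$A-X=AQ+P^{\mathsf T}A^{\mathsf T}Q-Q^{\mathsf T}YQ=2SQ-Q^{\mathsf T}KQ,$$
which is (7). Next, $Q\Delta=w-Qs^\star$ and $\langle Kw,w\rangle=\|w\|_S^2+\langle Yw,w\rangle$. Therefore
$$\langle e,\Delta\rangle-\|\Delta\|_S^2=-\|\Delta-w\|_S^2-\langle Yw,w\rangle+\langle Kw,Qs^\star\rangle .$$
Now (16) gives (8). ∎

### A.3 Triangular truncation

Put $\ell(n)=1+\lceil\log_2n\rceil$. We need the estimate of [13] in the following form, and include its standard proof.

**Lemma 2.** *In a finite-dimensional inner-product space, let $V_a\subseteq\dots\subseteq V_{a+n}$ be subspaces. Let $Q_r$ be the orthogonal projector onto $V_r^\perp$, and let $w_r\in V_{r+1}\cap V_r^\perp$. For every operator $K$ and vector $y$,*
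$$\sum_{r=a}^{a+n-1}\langle Kw_r,Q_ry\rangle\le\ell(n)\,\|K\|\,\|Q_ay\|\Big(\sum_{r=a}^{a+n-1}\|w_r\|^2\Big)^{1/2}.$$

*Proof.* The projectors $E_r=Q_r-Q_{r+1}$ have mutually orthogonal ranges. Put $w=\sum_rw_r$ and $U=\sum_{a\le j<r<a+n}E_jKE_r$. Then
$$\sum_rQ_rKw_r=Q_a(K-U)w,\qquad \|w\|^2=\sum_r\|w_r\|^2 .$$
Split the index interval into two halves. Then $U$ is a direct sum of two operators of the same form, plus one rectangular block of $K$. By induction, $\|U\|\le\lceil\log_2n\rceil\|K\|$. The claim follows from Cauchy–Schwarz. ∎

## Appendix B. Proofs of the upper bounds

For the analysis we let the loop continue after acceptance, and we exhibit a trial that passes. Write $\Delta_r=s_r-s^\star$ and $Q_r=I-P_r$.

### B.1 Proof of Theorem 2

Put $\bar\chi=\max\{2,\chi\}$, $K=A^{\mathsf T}+J$, $w_r=Q_rs_r$ and $s_{-1}=0$. For every $r\ge0$ we have $s_{r-1}\in V_r$, so
$$\|Q_rs^\star\|\le\|\Delta_{r-1}\|,\qquad \|w_r\|\le\|\Delta_r\|+\|\Delta_{r-1}\|. \tag{17}$$

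Fix $a\ge-1$ and $n\ge1$, and let $\Sigma=\big(\sum_{r=a+1}^{a+n}\|\Delta_r\|^2\big)^{1/2}$. Sum (8) over these indices and drop its second and third terms. Lemma 2 and (17) give
$$\tfrac52\Sigma^2\le\chi\,\ell(n)\,\|\Delta_a\|\,(2\Sigma+\|\Delta_a\|).$$
If $\Sigma>2\|\Delta_a\|$, the last factor is at most $\frac52\Sigma$. So in every case
$$\Sigma\le\bar\chi\,\ell(n)\,\|\Delta_a\|. \tag{18}$$

Let $n$ be the least integer with $n\ge4\bar\chi^2\ell(n)^2$, so that $n=O(\bar\chi^2\log^2\bar\chi)$. By (18), one of the $n$ trials after $a$ has $\|\Delta_r\|\le\frac12\|\Delta_a\|$. Start from $a=-1$ and apply this $j=\lceil\log_2(36\bar\chi^2)\rceil$ times. We obtain an index $a<jn$ with
$$\|\Delta_a\|\le\frac{\|s^\star\|}{36\bar\chi^2}.$$

Apply (18) to the single trial $a+1$. It gives $\|\Delta_{a+1}\|\le\bar\chi\|\Delta_a\|$, and then (17) gives $\|w_{a+1}\|\le\frac32\bar\chi\|\Delta_a\|$. Since $0\preceq S\preceq\operatorname{sym}K$, we have $\|S\|\le\|K\|$. Thus (7) yields
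$$\|e_{a+1}\|\le3\|K\|\,\|w_{a+1}\|\le\tfrac92\bar\chi^2\mu\|\Delta_a\|\le\tfrac18\mu\|s^\star\| .$$
By (F2), trial $a+1$ passes. Hence $q\le jn+1$. ∎

### B.2 Proof of Theorem 5

Put $\bar\kappa=\max\{1,\kappa\}$. For every $r$, let $P_r$ be the $\Gamma$-orthogonal projector onto $V_r$, and let $\sigma_r=\|Q_rs^\star\|_\Gamma$. This is the $\Gamma$-distance from $s^\star$ to $V_r$. It is nonincreasing in $r$, and $\sigma_{r+1}\le\|\Delta_r\|_\Gamma$. By (10),
$$S\preceq\Gamma\preceq S+2\beta I,\qquad \beta I\preceq\Gamma. \tag{19}$$

**The first trial.** We have $J_0=J$, so (16) gives
$$\frac{\|\Delta_0\|_\Gamma^2}{\bar\kappa}\le\langle J\Delta_0,\Delta_0\rangle+\mu\|\Delta_0\|^2\le\beta\|s^\star\|\,\|\Delta_0\|\le\sqrt\beta\,\|s^\star\|\,\|\Delta_0\|_\Gamma .$$
Therefore
$$\sigma_1\le\bar\kappa\sqrt\beta\,\|s^\star\|. \tag{20}$$

**One odd trial.** Let $r$ be odd and $w_r=Q_rs_r$. In Lemma 1 we now have $K=B+\gamma_r\Gamma$, where $B=S-\operatorname{skew}H$. By (19),
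$$|\langle Bx,y\rangle|\le2\|x\|_\Gamma\|y\|_\Gamma\qquad\text{for all }x,y.$$
Also by (19),
$$\tfrac52\mu\|\Delta_r\|^2+\|\Delta_r-w_r\|_S^2\ \ge\ \mu\|\Delta_r\|^2+\tfrac12\|\Delta_r\|_S^2-\|w_r\|_\Gamma^2\ \ge\ \frac{\sigma_{r+1}^2}{2\bar\kappa}-\|w_r\|_\Gamma^2 .$$
Since $w_r\in V_{r+1}$,
$$\langle w_r,Q_rs^\star\rangle_\Gamma=\langle w_r,(Q_r-Q_{r+1})s^\star\rangle_\Gamma\le\tfrac14\|w_r\|_\Gamma^2+\sigma_r^2-\sigma_{r+1}^2 .$$
Insert the last two bounds into (8). Using $\langle Yw_r,w_r\rangle=\gamma_r\|w_r\|_\Gamma^2$ and $\gamma_r\ge4$, we get
$$\frac{\sigma_{r+1}^2}{2\bar\kappa}+\frac{\gamma_r}2\|w_r\|_\Gamma^2\le\gamma_r(\sigma_r^2-\sigma_{r+1}^2)+\langle Bw_r,Q_rs^\star\rangle. \tag{21}$$

**A window of trials.** Let $j=\lceil\log_2(32\bar\kappa^3)\rceil$. Let $n$ be the least integer with $n\ge24\bar\kappa\gamma_{2n(j+1)}$, and put $N=2n(j+1)$. Then $N=O(\bar\kappa\log^2(2\bar\kappa))$.

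Take $a\ge2n$ with $a+2n\le N$, and sum (21) over the $n$ odd indices in $[a,a+2n)$. Set $w_r=0$ for even $r$, and let $\omega^2$ be the sum of $\|w_r\|_\Gamma^2$ over the window. Apply Lemma 2 in the $\Gamma$ inner product to $\Gamma^{-1}B$, which has norm at most $2$ there. Since $\ell(2n)\le\gamma_a$,
$$\sum_r\langle Bw_r,Q_rs^\star\rangle\le2\gamma_a\sigma_a\omega\le\frac{\gamma_a}2\omega^2+2\gamma_a\sigma_a^2 .$$
The $\omega^2$ term is absorbed by the left side of (21). Hence
$$\frac{n}{2\bar\kappa}\,\sigma_{a+2n}^2\le3\gamma_N\sigma_a^2,$$
and so $\sigma_{a+2n}\le\sigma_a/2$. Apply this for $a=2n,4n,\dots,2nj$. With (19) and (20), the Euclidean distance $\delta$ from $s^\star$ to $V_N$ satisfies
$$\delta\le\frac{\sigma_N}{\sqrt\beta}\le\frac{\|s^\star\|}{32\bar\kappa^2}.$$

**Acceptance.** The index $N$ is even, so $A-J_N$ vanishes on $V_N$ and has norm at most $2\beta$. Thus $\|(A-J_N)s^\star\|\le2\beta\delta$, and (16) gives $\|\Delta_N\|\le\bar\kappa\delta$. It follows that
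$$\|e_N\|\le2\beta(\delta+\|\Delta_N\|)\le4\bar\kappa^2\mu\delta\le\tfrac18\mu\|s^\star\| .$$
By (F2), trial $N$ passes. This proves the middle bound of (11).

**The Frobenius bound.** Suppose an even trial $r$ fails. Since $J_{r+2}s_r=As_r$, fact (F3) gives $\|J_{r+2}-J_r\|_{\rm F}>\mu/4$. The matrix $J_{r+2}$ is the projection of $J_r$ onto a convex set containing $A$, so
$$\|A-J_{r+2}\|_{\rm F}^2\le\|A-J_r\|_{\rm F}^2-\mu^2/16 .$$
At most $16\|H\|_{\rm F}^2/\mu^2$ even trials can therefore fail. Before acceptance, each failed odd trial follows a failed even trial. Counting the final test gives the last bound of (11). ∎

### B.3 Proof of Corollary 1

By (F1), the ratio $\kappa_k$ of outer iteration $k$ satisfies
$$\kappa_k\le\frac{5\beta}{4L_1\|s^{(k)}\|}\le34\beta\lambda_k .$$
Hence $\sum_{k<T}\kappa_k\le17\beta D^2/\varepsilon_T$. Sum the middle bound of (11) over $k$ and add two operator values per iteration. Finally, (5) gives $T\le(32L_1D^3/\varepsilon_T)^{2/3}$. The bound $(d+2)T$ follows from $q\le d$. ∎

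## Appendix C. Worst-case instances

### C.1 Prescribing a run

We first choose the trials and then build a problem that produces them. This follows the spirit of the prescribed GMRES convergence curves of Greenbaum, Pták and Strakoš [18].

Set $L_1=1$. Let $u_0,\dots,u_{d-1}$ be the standard basis, let $P_r$ be the orthogonal projector onto $\operatorname{span}(u_0,\dots,u_{r-1})$, and let $Q_r=I-P_r$.

**Lemma 3.** *For $0\le r<d$, let $s_r\in\operatorname{span}(u_0,\dots,u_r)$ with $w_r:=Q_rs_r\ne0$. Let $S\succeq0$ and $H$ satisfy $S\succeq\operatorname{sym}H$, and put*
$$e_r=2P_rSw_r+Q_rHw_r. \tag{22}$$
*Suppose that for all $r<m$,*
$$\langle e_r-e_m,s_r-s_m\rangle-\|s_r-s_m\|_S^2\ \ge\ \langle\psi(s_r)-\psi(s_m),s_r-s_m\rangle. \tag{23}$$
*Let $\mathcal X=\operatorname{conv}\{0,s_0,\dots,s_{d-1}\}$. Then there are $g$ and $A$ with $\operatorname{sym}A=S$ such that, for the prior $J=A-H$, the Euclidean completion produces the trials $s_r$ with errors $e_r$. Moreover, $s^\star\in\operatorname{conv}\{s_0,\dots,s_{d-1}\}$.*

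*Proof.* Put $p_r=Ss_r+\psi(s_r)-e_r$ and $c_{rm}=\langle p_r,s_m-s_r\rangle$. Condition (23) says that $c_{rm}+c_{mr}\ge0$. The vectors $s_r$ form a basis, so the equations
$$\langle Ws_r,s_m\rangle=\tfrac12(c_{mr}-c_{rm}),\qquad \langle g,s_r\rangle=-\alpha$$
define a skew matrix $W$ and, for each $\alpha$, a vector $g$. Take $A=S+W$. Both $A$ and $J=A-H$ are monotone.

Let $J_r=\mathcal M(P_r,J)$. By (7) with $K=2S-H$, the vector $(A-J_r)s_r$ equals (22), whatever $W$ is. So the model operator at $s_r$ equals $g+Ws_r+p_r$. Its pairings with the directions to the vertices of $\mathcal X$ are
$$\langle g+Ws_r+p_r,\,s_m-s_r\rangle=\tfrac12(c_{rm}+c_{mr}),\qquad \langle g+Ws_r+p_r,\,-s_r\rangle=\alpha-\langle p_r,s_r\rangle. \tag{24}$$
For large $\alpha$ all of them are nonnegative, so $s(J_r)=s_r$. By induction, $V_r$ is the range of $P_r$ and the loop produces the prescribed trials.

Finally, suppose $s^\star\notin\operatorname{conv}\{s_r\}$. Then $s^\star+ts_0\in\mathcal X$ for small $t>0$, and (1) gives
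$$\alpha\le\max_{s\in\mathcal X}\langle As+\psi(s),s_0\rangle .$$
This is false for large $\alpha$. ∎

To obtain a distributed instance, take $\mathcal Z=\mathcal X$, $z_0=0$, equal weights, and
$$F_1(z)=g+(A-H)z,\qquad F_2(z)=g+(A+H)z .$$
Then $F(z)=g+Az$, and $L_1=1$ is a valid Lipschitz constant for its Jacobian. The similarity radius is $\|H\|$. In the first outer iteration the secant memory of [1] is empty, so its prior is $J$.

### C.2 Proof of Theorem 3

Put $h=20x$, $\eta=1/(x\ln x)\le\frac13$ and $\rho=\sqrt{1-\eta^2}$. Take $S=0$ and
$$s_r=\eta\sum_{j<r}\rho^ju_j+\rho^ru_r,\qquad H_{jr}=\frac{h}{r-j}\ \ (j\ne r),\qquad H_{rr}=0 .$$
The matrix $H$ is skew. Hilbert's inequality [19] states that a matrix with entries $1/(r-j)$ off the diagonal and zeros on it has norm at most $\pi$. So we may take $\beta=\pi h$.

Direct computation gives $\|s_r\|=1$ and $\|s_r-s_m\|^2=2(1-\eta)\rho^{2r}$ for $r<m$. The right side of (23) is therefore $10(1-\eta)\rho^{2r}$. By (22),
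$$e_r=-h\rho^r\sum_{j>r}\frac{u_j}{j-r},$$
which is orthogonal to $s_0,\dots,s_r$. With $n=m-r$, the left side of (23) is
$$-\langle e_r,s_m\rangle=h\rho^{2r}\Big(\eta\sum_{i=1}^{n-1}\frac{\rho^i}{i}+\frac{\rho^n}{n}\Big).$$

It suffices to show that the bracket is at least $1/(2x)$. For $i\le x$ we have $\rho^i\ge1-x\eta^2\ge\frac12$. If $n\le x$, the last term is at least $1/(2x)$. If $n>x$, the first term is at least
$$\frac\eta2\sum_{i\le\lfloor x\rfloor}\frac1i\ge\frac{\eta\ln x}2=\frac1{2x}.$$
Thus Lemma 3 applies.

Since $\rho\ge e^{-\eta^2}$ and $d\le\eta^{-2}\ln x$, every $r\le d-2$ has
$$\|e_r\|\ge h\rho^r\ge h/x=20>\tfrac12\|s_r\|^2 .$$
These $d-1$ trials fail. Trial $d-1$ lies outside $V_{d-1}$ and needs one more product, so $q=d$. Its error is zero, so $s^\star=s_{d-1}$ and $\mu=1$. Hence $\chi\le\kappa=20\pi x$. ∎

**A variant on a ball.** Keep $S=0$ and the same $s_r$, now for any $\eta\in(0,\frac13]$. Put $\zeta=(1-\eta)/\rho$ and $H_{jr}=-H_{rj}=-10\zeta^{j-r}$ for $j>r$. Then $\|H\|\le20/(1-\zeta)\le40/\eta$, and
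$$-\langle e_r,s_m\rangle=10\rho^{2r}\Big(\eta\sum_{i=1}^{n-1}(1-\eta)^i+(1-\eta)^n\Big)=10(1-\eta)\rho^{2r}.$$
So (23) holds with equality. With $\alpha=5$, all pairings in (24) vanish, and the model operator is zero at $s_r$. The same run therefore occurs on the ball of radius $2$. For $d\le\eta^{-2}$ and $r\le d-2$ we have $\|e_r\|\ge10\zeta\rho^r>\frac12$. Hence $q=d$, with $\kappa\le40/\eta$.

### C.3 Proof of Theorem 4

Let $h=1680$ and $\mathbf 1=\sum_ju_j$. Take
$$H=h\,u_0u_0^{\mathsf T},\qquad S=H+\tfrac94h\,\mathbf 1\mathbf 1^{\mathsf T},$$
$$s_0=6u_0,\qquad s_r=3u_0+2u_{r-1}+u_r\quad(r\ge1).$$
By (22), $e_0=6hu_0$ and $e_r=\frac92hP_r\mathbf 1$ for $r\ge1$.

Fix $r<m$ and put $t=\langle u_0,s_r-s_m\rangle$. Every trial has coordinate sum $6$, so
$$\|s_r-s_m\|_S^2=ht^2,\qquad \langle e_m,s_m-s_r\rangle=\tfrac92h(5-6)=-\tfrac92h .$$
There are two cases.

- If $r=0$, then $t\in\{1,3\}$ and $\langle e_0,s_0-s_m\rangle=6ht$. The left side of (23) is $h(6t-t^2-\frac92)\ge h/2$.
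- If $r\ge1$, then $t\in\{0,2\}$ and $\langle e_r,s_r-s_m\rangle=\frac92h(5-3)$. The left side of (23) is $h(\frac92-t^2)\ge h/2$.

We have $\|s_r\|\le6$ and $\|s_r-s_m\|^2\le14$. By (15), the right side of (23) is at most $5\cdot12\cdot14=h/2$. So Lemma 3 applies, and $D=6$.

All $d$ trials fail, because $\|e_r\|\ge\frac92h>18\ge\frac12\|s_r\|^2$. Every point of $\operatorname{conv}\{s_r\}$ has $u_0$-coordinate at least $3$. Hence $\mu\ge3$ and $\kappa\le560$. ∎

### C.4 Proof of Proposition 1

Let $L_1=1$, $J=0$, $\beta=10n$ and $d=3n$, and let $\mathcal X$ be the ball of radius $2$ about the origin. For orthonormal $y_1,\dots,y_{2n}$, put
$$A=\frac\beta2\Big(I-\sum_{i<2n}y_{i+1}y_i^{\mathsf T}\Big),\qquad \rho=\frac n{n+1},\qquad s^\star=c\sum_{i=1}^{2n}\rho^iy_i,$$
where $c>0$ makes $\|s^\star\|=1$. The matrix $A$ is monotone and $\|A\|\le\beta$. Take
$$g=-(A+5I)s^\star=-c\rho(\beta/2+5)\,y_1 .$$
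Then $s^\star$ is the exact step and $\kappa=10n$.

Choose the $y_i$ during the run, with $y_{i+1}$ orthogonal to $y_1,\dots,y_i$ and to the first $\min\{i,n\}$ queries. For $i\le n$, the answer to query $i$ then depends only on $y_1,\dots,y_{i+1}$, so the construction is consistent.

An accepted step lies in the span of the queries. If $q\le n$, it is orthogonal to $y_{n+1},\dots,y_{2n}$, and so
$$\|\Delta\|^2\ge\frac{\rho^{2n}}{1+\rho^{2n}}\ge\frac1{1+e^2}>\frac1{16}.$$
This contradicts (F1). ∎

## Appendix D. Proof of Theorem 6

Scale so that $\nu=1$ and $\|H\|\le\theta$. Put $Z_t=I+J+tH$ and $\epsilon=e^{-\pi\theta/2}$. Then $s^\star=-Z_1^{-1}g$, and monotonicity of $A$ gives
$$\|s-s^\star\|\le\|g+Z_1s\|\qquad\text{for all }s. \tag{25}$$

### D.1 The lower bound

Fix $n$. The function $b(t)=\tanh(\pi\theta t/4)$ maps the strip $|\operatorname{Im}t|<1/\theta$ conformally onto the unit disc, with $b(0)=0$. Let $p$ be a real polynomial of degree at most $n$ with $p(1)=1$. Then $b(t)^np(1/t)$ is bounded and holomorphic in the strip and continuous up to its boundary, where $|b|=1$. If $\omega$ is the harmonic measure of the strip at $t=1$, then
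$$\int|p(1/t)|^2\,d\omega(t)\ge b(1)^{2n}=\Big(\frac{1-\epsilon}{1+\epsilon}\Big)^{2n}. \tag{26}$$

Since $p$ is real, we may reflect the part of $\omega$ on the lower boundary line onto the upper one. The integrands in (26) lie in a finite-dimensional space of bounded functions. By Carathéodory's theorem, a single finitely supported probability measure gives the same integrals for all $p$. Write its nodes as $t_l=x_l+i/\theta$ and its weights as $\omega_l$, for $1\le l\le m$.

Identify $\mathbb C^m$ with $\mathbb R^{2m}$, and put
$$H=i\theta I,\qquad J=\operatorname{diag}(-i\theta x_l),\qquad s_l^\star=\sqrt{\omega_l},\qquad g=-Z_1s^\star .$$
As real matrices, $J$ and $A=J+H$ are skew, and $\|H\|=\theta$. For real $t$ we have $Z_t=\operatorname{diag}(i\theta(t-t_l))$. Therefore
$$Z_0^{-1}H=\operatorname{diag}(-1/t_l),\qquad -(Z_0^{-1}g)_l=(1-1/t_l)s_l^\star .$$
It follows that every $s\in\mathcal K_n$ satisfies $s^\star_l-s_l=p(1/t_l)s^\star_l$ for some $p$ as above. By (26),
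$$\|s-s^\star\|\ge(1-2\epsilon)^n\ge1-2n\epsilon .$$
If $s$ satisfies (13), then (25) and $\|s^\star\|=1$ give $\|s-s^\star\|\le\frac19$. Hence $n\ge4/(9\epsilon)$.

### D.2 The upper bound

**Continuation in $t$.** Extend all matrices to $\mathbb C^d$. The matrix $J+t_0H$ is monotone for $t_0\in[0,1]$. So for complex $t$, the Hermitian part of $Z_t$ is at least $m(t)I$, where
$$m(t)=1-\theta\operatorname{dist}(t,[0,1]).$$
Wherever $m(t)>0$, we have $\|Z_t^{-1}\|\le1/m(t)$, and the function
$$\phi(t)=-Z_t^{-1}g=s^\star+(1-t)Z_t^{-1}Hs^\star$$
is holomorphic. Its first $n$ Taylor coefficients at $0$ span $\mathcal K_n$.

Let $s$ minimize $\|g+Z_1s\|$ over $\mathcal K_n$, and call the minimum $R$. We may assume $R>0$. The real unit vector $y=(g+Z_1s)/R$ is orthogonal to $Z_1\mathcal K_n$, and $y^{\mathsf T}g=R$. Hence
$$f(t):=y^{\mathsf T}Z_1\phi(t)=-R+(1-t)\,y^{\mathsf T}H\phi(t)$$
vanishes to order at least $n$ at $0$, and $f(1)=-R$. Moreover,
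$$|f(t)|\le R+\theta|1-t|\Big(1+\frac{\theta|1-t|}{m(t)}\Big)\|s^\star\|. \tag{27}$$

**A change of variable.** Let $\Omega$ be the open disc with diameter $[\epsilon/2,\,2]$. For $\xi\in\Omega$, define $t$ by $\theta(t-1)=\frac2\pi\log\xi$. The points $\xi=\epsilon$ and $\xi=1$ correspond to $t=0$ and $t=1$, and
$$m(t)=1-\tfrac2\pi\operatorname{dist}(\log\xi,[\log\epsilon,0]).$$
On $\Omega$ we have $\operatorname{Re}\xi>\epsilon/2$. We also have $|\xi-1|<1$, that is, $\cos\arg\xi>|\xi|/2$. There are two cases.

- If $\epsilon\le|\xi|\le1$, then $m(t)=\frac2\pi(\frac\pi2-|\arg\xi|)\ge\frac2\pi\cos\arg\xi\ge|\xi|/\pi$.
- Otherwise $|\arg\xi|<\pi/3$, and $\log|\xi|$ is within $\ln2$ of $[\log\epsilon,0]$. Then $m(t)\ge1-\frac2\pi\sqrt{\ln^22+\pi^2/9}>\frac16$.

Thus $m(t)\ge|\xi|/12$ throughout $\Omega$. The functions $|\xi|^2|\log\xi|$ and $|\xi|\,|\log\xi|^2$ are bounded on $\{|\xi|<2,\ \operatorname{Re}\xi>0\}$. So (27) gives an absolute constant $c_2$ with
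$$|\xi^2f(t)|\le4R+c_2\|s^\star\|\qquad\text{on }\Omega .$$

**The Schwarz lemma.** The map $\xi\mapsto(\xi-\epsilon/2)/(2-\xi)$ sends $\Omega$ onto the right half-plane. Hence the pseudo-hyperbolic distance $\varrho$ between $\epsilon$ and $1$ in $\Omega$ satisfies
$$\frac{1+\varrho}{1-\varrho}=\frac{(1-\epsilon/2)(2-\epsilon)}{\epsilon/2}\le\frac4\epsilon ,$$
so $\varrho\le1-\epsilon/4$. The function $\xi^2f(t)$ has a zero of order at least $n$ at $\xi=\epsilon$. The Schwarz lemma, evaluated at $\xi=1$, gives
$$R\le e^{-n\epsilon/4}\,(4R+c_2\|s^\star\|).$$
For $n=\lceil c_3/\epsilon\rceil$ with a sufficiently large absolute constant $c_3$, this yields $R\le\|s^\star\|/11$. By (25), $\|s\|\ge\|s^\star\|-R\ge10R$, which is (13). ∎
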